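# On primal regularity estimates without smooth norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a continuous mapping from a closed convex subset of a Banach space $X$ into a Banach space $Y$, approximated by a positively homogeneous set-valued mapping $\mathcal H$. Cibulka, Fabian and Ioffe estimated the rate of surjection of $F$ in terms of $\mathcal H$ when $Y$ is Gâteaux smooth and $\mathcal H$ has relatively compact values, or $Y$ is Fréchet smooth and $\mathcal H$ has bounded values. We prove the same estimate, with no condition on the values of $\mathcal H$, in two settings. In the first, $X$ is separable, $F$ is Lipschitz and $Y$ is arbitrary. In the second, $X$ is arbitrary, $Y$ has type $p>1$ and the modulus of continuity of $F$ is $o(s^{1/p})$. We also extend the estimate to all $Y$ when the values are relatively compact, and to Asplund $Y$ when they are bounded. Counterexamples show that separability cannot be relaxed to density $\aleph_1$, nor $o(s^{1/p})$ to $O(s^{1/p})$. They also show that the surjectivity condition on $\mathcal H$ admits no separable reduction in general, which answers a question of the same authors.

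**Mathematics Subject Classification.** 49J53, 49J52, 46B03, 46B07.

**Keywords.** Linear openness, metric regularity, prederivative, renorming, Rademacher type, separable reduction.

## 1. Introduction

A bounded linear operator $T$ is open as soon as every unit functional $y^*$ admits a unit vector $h$ with $\langle y^*,Th\rangle\ge\rho$, where $\rho>0$ is fixed. This scalar test also makes sense for a nonlinear mapping $F$: for each $y^*$ one asks for a direction along which $y^*\circ F$ grows at rate $\rho$, uniformly near the reference point. Ioffe's prederivatives [13] provide a language for such conditions. The problem is to decide when the test implies openness.

The most general answer we know of is Theorem 3.4 of Cibulka, Fabian and Ioffe [4]; set-valued extensions of their results appear in [3]. It requires either a Fréchet smooth norm on the range space $Y$ and an approximation with bounded values, or a Gâteaux smooth norm and relatively compact values. Without compactness, the Gâteaux estimate loses a measure of noncompactness [4, Theorem 3.6]. Section 4 of [4] points out that the theorem is not available in all Banach spaces and asks whether its surjectivity condition can be separably reduced.

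We show that for Lipschitz mappings on a separable space neither smoothness nor compactness is needed, and nothing is lost in the estimate. The reason is that any Banach space can be renormed to behave smoothly, in a one-sided sense, on countably many prescribed bounded sets.

A different, probabilistic argument works for any domain space if $Y$ has type $p>1$ and the modulus of continuity of $F$ is $o(s^{1/p})$. It allows approximations with unbounded values, and so goes beyond [4] even in Hilbert spaces. We also remove the smoothness assumption from the compact case of [4, Theorem 3.4] and weaken it to the Asplund property in the bounded case.

Some restriction is unavoidable: the test fails for a Lipschitz mapping from a nonseparable $\ell_1(\Gamma)$ into $\ell_1$. This gives a negative answer to the question on separable reduction.

Section 2 collects the known facts we use. Section 3 contains the main theorem, its consequences and the counterexamples, with bibliographic comments following the proofs. Section 4 compares the results with earlier ones.

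### Notation and terminology

Banach spaces are real and nonzero. We write $B_X$ and $S_X$ for the closed unit ball and the unit sphere, $B(x,r)$ for a closed ball, and $\operatorname{cone}S=[0,\infty)S$. The unit vectors of $\ell_1(\Gamma)$ are denoted by $e_\gamma$. A mapping $\mathcal H:X\rightrightarrows Y$ is *positively homogeneous* if $\mathcal H(th)=t\mathcal H(h)$ for $t>0$.

The space $Y$ has *type* $p\in(1,2]$ if there is a constant $C$ such that $\mathbb E\|\sum\varepsilon_jy_j\|^p\le C^p\sum\|y_j\|^p$ for all finite families in $Y$. Here the $\varepsilon_j$ are independent random signs.

## 2. Regularity

Let $D\subset X$ be closed, $F:D\to Y$ continuous and $\bar x\in D$. The *rate of surjection* $\operatorname{sur}F(\bar x)$ is the supremum of those $c>0$ for which
$$B(F(x),ct)\subset F(D\cap B(x,t))$$
whenever $x\in D$ is sufficiently close to $\bar x$ and $t>0$ is sufficiently small. It is zero if there is no such $c$.

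We use Ekeland's principle [7] in the following form. If $f$ is a lower semicontinuous function from a complete metric space into $[0,\infty]$, $f(x)<\infty$ and $c>0$, then there is a point $z$ such that
$$f(z)+c\,d(z,x)\le f(x),\qquad f(z')\ge f(z)-c\,d(z',z)\quad\text{for all }z'.\tag{2.1}$$

**Proposition 2.1** ([9]; [4, Theorem 2.3]). *Let $c>0$. Suppose that for each $x\in D$ near $\bar x$ and each $y\ne F(x)$ there is an $x'\in D$ with*
$$\|y-F(x')\|<\|y-F(x)\|-c\|x'-x\|.\tag{2.2}$$
*Then $\operatorname{sur}F(\bar x)\ge c$.*

Indeed, if $\|y-F(x)\|\le ct$, then (2.1) for $f=\|y-F(\cdot)\|$ gives a point $z\in D\cap B(x,t)$, and (2.2) forces $F(z)=y$.

**Theorem 2.2** (Ivanisvili, van Handel and Volberg [14]). *If $Y$ has type $p\in(1,2]$, there is a constant $C$ such that for every $N$ and every $f:\{-1,1\}^N\to Y$,*
$$\mathbb E\|f(\varepsilon)-f(-\varepsilon)\|^p\le C^p\sum_{j=1}^N\mathbb E\|f(\varepsilon)-f(\varepsilon^{(j)})\|^p .$$
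*Here $\varepsilon$ is uniformly distributed and $\varepsilon^{(j)}$ is $\varepsilon$ with the $j$th sign reversed.*

**Theorem 2.3** (Fabian [8]). *If $Y$ is an Asplund space and $\psi:Y\to\mathbb R$ is Lipschitz, then for each $y$ in a dense subset of $Y$ there is a $y^*\in Y^*$ such that*
$$\psi(y+w)\ge\psi(y)+\langle y^*,w\rangle-o(\|w\|)\quad\text{as }w\to0.\tag{2.3}$$

## 3. Main results

We work under the following hypothesis, whose two conditions are (3.5) and (3.6) of [4].

**(H)** *$X$ and $Y$ are Banach spaces, $D\subset X$ is closed and convex, $\bar x\in D$, $F:D\to Y$ is continuous, and $\mathcal H:X\rightrightarrows Y$ is positively homogeneous. There are $\rho>0$, $\beta\ge0$ and $r>0$ such that, with $U=D\cap B(\bar x,r)$,*
$$F(x')-F(x)\in\mathcal H(x'-x)+\beta\|x'-x\|B_Y\qquad(x,x'\in U),\tag{3.1}$$
$$\sup_{h\in\operatorname{cone}(D-x)\cap S_X}\ \inf_{w\in\mathcal H(h)}\langle y^*,w\rangle\ge\beta+\rho\qquad(x\in U,\ y^*\in S_{Y^*}).\tag{3.2}$$

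The radius $r$ may always be decreased. We set $U_0=\{x\in D:\|x-\bar x\|<r\}$ and
$$\omega(s)=\sup\{\|F(x')-F(x)\|:\ x,x'\in U,\ \|x'-x\|\le s\}.$$

### 3.1. Homogeneous approximation

**Theorem 3.1.** *Assume (H) and one of the following conditions:*

(a) *$X$ is separable and $F$ is Lipschitz on $U$;*

(b) *$Y$ has type $p\in(1,2]$ and $\omega(s)=o(s^{1/p})$ as $s\downarrow0$;*

(c) *$\mathcal H$ has relatively norm compact values;*

(d) *$Y$ is an Asplund space and $\mathcal H$ has bounded values.*

*Then $\operatorname{sur}F(\bar x)\ge\rho$.*

Fréchet smooth spaces are Asplund, so (c) and (d) contain the two parts of [4, Theorem 3.4]. The principal new cases are (a) and (b).

The proof rests on two lemmas. The first replaces $\mathcal H$ by sets of difference quotients adapted to the convex domain. For $x,z\in U$ and $y^*\in Y^*$ put
$$W(x,z)=\Big\{\frac{F((1-s)u+sz)-F((1-s)u+sx)}{s}:\ u\in U,\ 0<s\le1\Big\},$$
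$$q(y^*;x,z)=\inf_{w\in W(x,z)}\langle y^*,w\rangle\in[-\infty,\infty).$$

**Lemma 3.2.** *Assume (H), and let $0<c<\rho$ and $y^*\in S_{Y^*}$.*

(i) *For $x,z,z'\in U$,*
$$W(x,z)\subset\mathcal H(z-x)+\beta\|z-x\|B_Y,\qquad W(x,z')\subset W(x,z)+W(z,z').$$

(ii) *For $x\in U_0$ there is an $h\in S_X$ such that $x+sh\in U$ and $q(y^*;x,x+sh)\ge cs$ for all small $s>0$.*

(iii) *If $x\in U_0$ and $0<t<r-\|x-\bar x\|$, there is a $z\in D\cap B(x,t)$ with $q(y^*;x,z)\ge ct$.*

*Proof.* The first inclusion in (i) follows from (3.1) and homogeneity. The second follows by adding and subtracting $F((1-s)u+sz)$. Statement (ii) follows from (3.2), the first inclusion and the convexity of $D$.

To prove (iii), note that $q(y^*;x,\cdot)$ is an infimum of continuous functions. Hence $f(z)=\max\{ct-q(y^*;x,z),0\}$ is lower semicontinuous on $U$, and $f(x)=ct$. Take $z$ satisfying (2.1). Then $f(z)<\infty$ and $\|z-x\|\le t$, so $z\in U_0$.

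Suppose $f(z)>0$, and apply (ii) at $z$ with a constant $c'\in(c,\rho)$. For the resulting $h$ and small $s>0$, part (i) gives
$$q(y^*;x,z+sh)\ge q(y^*;x,z)+c's.$$
Thus $f(z+sh)\le f(z)-c's$ for small $s$, contrary to (2.1). Therefore $f(z)=0$. □

The second lemma is the substitute for smoothness.

**Lemma 3.3.** *Let $Y$ be any Banach space, let $\eta>0$, and let $\mathcal W$ be a family of nonempty bounded subsets of $Y$ which is separable in the Hausdorff pseudometric. Then $Y$ has a norm $|\cdot|$ with $|y|\le\|y\|\le(1+\eta)|y|$ and the following property. If $v\ne0$, $|y^*|=1$ and $\langle y^*,v\rangle=|v|$, then*
$$\limsup_{t\downarrow0}\ \sup_{w\in W}\frac{|v-tw|-|v|}{t}\le-\inf_{w\in W}\langle y^*,w\rangle\qquad(W\in\mathcal W).\tag{3.3}$$

*Proof.* Write $\sigma_W(y^*)=\sup_{w\in W}\langle y^*,-w\rangle$. Let $(W_n)$ be dense in $\mathcal W$, with $W_n\subset R_nB_Y$. The function
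$$\pi_n(y^*)=\sigma_{W_n}(y^*)+R_n\|y^*\|$$
is sublinear and weak\* lower semicontinuous, and $0\le\pi_n\le2R_n\|\cdot\|$. Choose $\alpha_n>0$ with $8\sum\alpha_nR_n^2\le\eta$ and set
$$|y^*|^2=\|y^*\|^2+\sum_n\alpha_n\big(\pi_n(y^*)^2+\pi_n(-y^*)^2\big).$$
This is a weak\* lower semicontinuous norm with $\|y^*\|\le|y^*|\le(1+\eta)\|y^*\|$. It is therefore dual to a norm $|\cdot|$ on $Y$ satisfying the required inequalities.

Let $v$, $y^*$ and $W$ be as in the statement, and let $t_k\downarrow0$ and $w_k\in W$. Choose $y_k^*$ with $|y_k^*|=1$ and $\langle y_k^*,v-t_kw_k\rangle=|v-t_kw_k|$. As $W$ is bounded, $\langle y_k^*,v\rangle\to|v|$, and so
$$2|y_k^*|^2+2|y^*|^2-|y_k^*+y^*|^2\to0.$$
Every nonnegative sublinear function $\pi$ satisfies
$$2\pi(y_k^*)^2+2\pi(y^*)^2-\pi(y_k^*+y^*)^2\ge\big(\pi(y_k^*)-\pi(y^*)\big)^2.$$
Applying this to each term in the definition of the norm, we get $\|y_k^*\|\to\|y^*\|$ and $\pi_n(y_k^*)\to\pi_n(y^*)$ for every $n$. Hence $\sigma_{W_n}(y_k^*)\to\sigma_{W_n}(y^*)$ for every $n$.

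On $B_{Y^*}$ the function $\sigma_W$ can be approximated uniformly by the $\sigma_{W_n}$, so $\sigma_W(y_k^*)\to\sigma_W(y^*)$ as well. Now (3.3) follows from
$$|v-t_kw_k|-|v|\le\langle y_k^*,-t_kw_k\rangle\le t_k\sigma_W(y_k^*).\qquad\square$$

*Proof of Theorem 3.1(a).* Let $\ell$ be a Lipschitz constant of $F$ on $U$. Then $W(x,z)\subset\ell\|z-x\|B_Y$. By Lemma 3.2(i), the Hausdorff distance between $W(x,z)$ and $W(x',z')$ is at most $\ell(\|x-x'\|+\|z-z'\|)$. Since $U$ is separable, Lemma 3.3 applies to the family of all $W(x,z)$. Fix $\eta>0$, take the corresponding norm, and let $0<c<\rho/(1+\eta)$.

Let $x\in U_0$ and $v=y-F(x)\ne0$. Choose $y^*$ with $|y^*|=1$ and $\langle y^*,v\rangle=|v|$. Since $\|y^*\|\ge(1+\eta)^{-1}$, Lemma 3.2(ii) gives a $z\in U$ with $q(y^*;x,z)>c\|z-x\|$.

For $x_t=x+t(z-x)$ with $0<t\le1$ we have $F(x_t)-F(x)\in tW(x,z)$. So (3.3) yields
$$|y-F(x_t)|<|y-F(x)|-c\|x_t-x\|$$
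for small $t$. By Proposition 2.1, the rate of surjection with respect to $|\cdot|$ is at least $c$. A $|\cdot|$-ball contains the $\|\cdot\|$-ball with the same center and radius, so $\operatorname{sur}F(\bar x)\ge c$ in the original norm too. Finally, $c$ can be taken arbitrarily close to $\rho$. □

*Proof of Theorem 3.1(b).* Fix $0<c<\rho$, $x\in U_0$ and $0<t<r-\|x-\bar x\|$, and put $Z=D\cap B(x,t)$. It suffices to prove that
$$B(F(x),ct)\subset\operatorname{cl}F(Z).\tag{3.4}$$
Indeed, given $y\ne F(x)$, take $t$ with $ct\le\|y-F(x)\|$ and approximate the point of the segment $[F(x),y]$ at distance $ct$ from $F(x)$. This gives (2.2) with any constant less than $c$.

*Step 1: a polynomial approximation.* Since $F$ is uniformly continuous on the bounded convex set $Z$, the number $M=\sup_Z\|F\|$ is finite. Fix $N\ge2$. For finitely supported signed measures $\mu_1,\dots,\mu_N$ on $Z$ put
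$$A(\mu_1,\dots,\mu_N)=\sum_{z_1,\dots,z_N\in Z}F\Big(\frac{z_1+\dots+z_N}{N}\Big)\mu_1(z_1)\cdots\mu_N(z_N).$$
This is a symmetric $N$-linear mapping of norm at most $M$ with respect to total variation. Let $\Phi(\mu)=A(\mu,\dots,\mu)$, and let $\mathcal P$ be the set of finitely supported probability measures on $Z$. For the Dirac measure $\delta_x$ we have $\Phi(\delta_x)=F(x)$.

*Step 2: $\operatorname{cl}\Phi(\mathcal P)$ contains $B(F(x),ct)$.* For $\mu\in\mathcal P$ and $z\in Z$, the vector
$$w_z=NA(\mu,\dots,\mu,\delta_z-\delta_x)$$
is a convex combination of elements of $W(x,z)$. To see this, take $s=1/N$ and let $u$ be the mean of $z_1,\dots,z_{N-1}$. By Lemma 3.2(iii), $\sup_z\langle y^*,w_z\rangle\ge ct$ for every $y^*\in S_{Y^*}$. By separation, the closed convex hull of the $w_z$ contains $ctB_Y$.

Fix $v\in ctB_Y$ and $m\in\mathbb N$. We have shown that for each $\mu\in\mathcal P$ there is a $\nu\in\mathcal P$ with
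$$\|NA(\mu,\dots,\mu,\nu-\delta_x)-v\|\le1/m.$$
Since $\|\nu-\delta_x\|\le2$, the binomial expansion gives
$$\Big\|\Phi\Big(\mu+\frac{\nu-\delta_x}{m}\Big)-\Phi(\mu)-\frac vm\Big\|\le\frac{1+3^NM}{m^2}.\tag{3.5}$$

Start with $\mu_0=\delta_x$. For $k<m$ choose $\nu_k$ corresponding to $\mu_k$, and put $\mu_{k+1}=\mu_k+(\nu_k-\delta_x)/m$. This is legitimate because
$$\mu_k=\Big(1-\frac km\Big)\delta_x+\frac1m\sum_{j<k}\nu_j\in\mathcal P\qquad(k\le m).$$
Summing (3.5), we get $\|\Phi(\mu_m)-F(x)-v\|\le(1+3^NM)/m$. Let $m\to\infty$.

*Step 3: $\Phi(\mathcal P)$ lies close to $F(Z)$.* Given $\mu\in\mathcal P$, let $\xi_j^{1},\xi_j^{-1}$, $1\le j\le N$, be $2N$ independent random points with law $\mu$. Set
$$f(\varepsilon)=F\Big(\frac1N\sum_j\xi_j^{\varepsilon_j}\Big)\in F(Z).$$
Then $\|f(\varepsilon)-f(\varepsilon^{(j)})\|\le\omega(2t/N)$. For fixed $\varepsilon$, the vectors $f(\varepsilon)$ and $f(-\varepsilon)$ are independent and have mean $\Phi(\mu)$. Jensen's inequality, followed by Theorem 2.2 for each value of the $\xi$'s, gives
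$$\operatorname{dist}(\Phi(\mu),F(Z))^p\le\mathbb E\|f(\varepsilon)-\Phi(\mu)\|^p\le\mathbb E\|f(\varepsilon)-f(-\varepsilon)\|^p\le C^pN\,\omega(2t/N)^p .$$

By Steps 2 and 3, every point of $B(F(x),ct)$ is at distance at most $CN^{1/p}\omega(2t/N)$ from $F(Z)$. This quantity tends to zero as $N\to\infty$, which proves (3.4). □

*Proof of Theorem 3.1(c).* Let $0<c<c'<\rho$, $x\in U_0$ and $v=y-F(x)\ne0$. Choose $\theta\in(0,1)$ with $\theta(\beta+\rho)>\beta+c'$, and consider the weak\* compact set
$$K=\{y^*\in B_{Y^*}:\langle y^*,v\rangle\ge\theta\|v\|\}.$$
Its elements have norm at least $\theta$. By (3.2), it is covered by the sets
$$O_h=\Big\{y^*\in B_{Y^*}:\inf_{w\in\mathcal H(h)}\langle y^*,w\rangle>\beta+c'\Big\},\qquad h\in\operatorname{cone}(D-x)\cap S_X .$$
For these $h$ the set $\mathcal H(h)$ is relatively compact, and nonempty by (3.1). So $O_h$ is relatively weak\* open in $B_{Y^*}$, and we may select a finite subcover $O_{h_1},\dots,O_{h_n}$.

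Choose $\delta>0$ such that $x+\delta h_i\in U$ for all $i$ and
$$\|F(u)-F(x)\|\le(1-\theta)\|v\|/4\qquad(u\in U\cap B(x,\delta)).$$
Then choose $\eta>0$ with $\eta\le(1-\theta)/2$ and $\eta\|v\|<(c'-c)\delta$. Apply Lemma 3.3 to the sets $W_i=\mathcal H(h_i)+\beta B_Y$.

For $\lambda$ in the simplex $\{\lambda\in\mathbb R^n_+:\sum\lambda_i\le\delta\}$ put $x_\lambda=x+\sum\lambda_ih_i\in U\cap B(x,\delta)$. Let $\lambda$ minimize
$$|y-F(x_\lambda)|+c'\sum\lambda_i$$
on this simplex. The vector $v'=y-F(x_\lambda)$ is nonzero. Take $y^*$ with $|y^*|=1$ and $\langle y^*,v'\rangle=|v'|$. Then $\|y^*\|\le1$ and
$$\langle y^*,v\rangle\ge|v|-2\|v-v'\|\ge\Big(1-\eta-\frac{1-\theta}2\Big)\|v\|\ge\theta\|v\|.$$
Hence $y^*\in K$, and $\inf_{w\in W_i}\langle y^*,w\rangle>c'$ for some $i$.

If $\sum\lambda_j<\delta$, then by (3.1) and (3.3) a small increase of $\lambda_i$ would decrease the minimized function. So $\sum\lambda_j=\delta$, and comparison with $\lambda=0$ gives $|v'|\le|v|-c'\delta$. Consequently,
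$$\|v'\|\le\|v\|-c'\delta+\eta\|v\|<\|v\|-c\|x_\lambda-x\|,$$
and Proposition 2.1 applies. □

*Proof of Theorem 3.1(d).* Let $0<c<c_1<c_2<\rho$. Suppose that for some $x\in U_0$ and some $y_0$ with $d=\|y_0-F(x)\|>0$ no point satisfies (2.2). That is,
$$\|y_0-F(u)\|\ge d-c\|u-x\|\qquad(u\in D).$$
Fix $0<t<r-\|x-\bar x\|$ and put $Z=D\cap B(x,t)$. Define the $1$-Lipschitz function
$$\psi(y)=\inf\{\|y-F(u)\|+c_1t\lambda:\ \lambda\in[0,1],\ u\in(1-\lambda)x+\lambda Z\}.$$

Let $(\lambda,u)$ attain this infimum to within $s^2$. We have
$$\|y-F(u)\|\ge d-ct\lambda-\|y-y_0\|,\qquad\psi(y)\le d+\|y-y_0\|,$$
and therefore $(c_1-c)t\lambda\le2\|y-y_0\|+s^2$. If $y$ is close to $y_0$ and $s$ is small, it follows that $\lambda\le1/2$ and $\|y-F(u)\|\ge d/2$. By Theorem 2.3 we can fix such a $y$ at which (2.3) holds with some $y^*$. The pair $(\lambda,u)$ now depends on $s$, and we let $s\downarrow0$.

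Clearly $\|y^*\|\le1$. If $w$ has length $s$ and points from $y$ to $F(u)$, then $\psi(y+w)\le\psi(y)+s^2-s$. So (2.3) gives $\|y^*\|=1$. By Lemma 3.2(iii), fix $z\in Z$ with $q(y^*;x,z)\ge c_2t$.

Write $u=(1-\lambda)x+\lambda z_1$ with $z_1\in Z$. For $s\le1/2$ we have
$$u=(1-s)u_0+sx,\qquad u_0=\frac{(1-\lambda-s)x+\lambda z_1}{1-s}\in Z .$$
Put $u'=(1-s)u_0+sz$ and $w=F(u')-F(u)\in sW(x,z)$. The pair $(\lambda+s,u')$ is admissible in the definition of $\psi$, so
$$\psi(y+w)\le\psi(y)+s^2+c_1ts.$$
On the other hand, $W(x,z)$ is bounded by Lemma 3.2(i). Hence (2.3) gives $\psi(y+w)\ge\psi(y)+c_2ts-o(s)$, a contradiction. Thus Proposition 2.1 applies with every $c<\rho$. □

The descent step in (a) is that of [4]. What changes is that the supporting functionals $y_k^*$ need not converge, even weak\*; only the numbers $\sigma_W(y_k^*)$ must. The sum-of-squares convexity argument that achieves this is the classical one from locally uniformly rotund renorming [5, Chapter II].

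The proof of (b) combines Bernstein polynomials with a nonlinear form of Maurey's sampling argument [19]. Cases (c) and (d) are closer to known dual criteria, namely those for compactly Lipschitzian mappings [16] and for mappings between two Asplund spaces [17].

### 3.2. Sets of linear operators and accretive mappings

**Corollary 3.4.** *Let $D\subset X$ be closed and convex, $F:D\to Y$ continuous and $\bar x\in D$. Let $\mathcal T\subset\mathcal L(X,Y)$ be bounded and convex, and let $\rho,\varepsilon>0$ and $\beta\ge0$. Assume that*

(i) *for all $x,x'\in D$ near $\bar x$ there is a $T\in\mathcal T$ with $\|F(x')-F(x)-T(x'-x)\|\le\beta\|x'-x\|$;*

(ii) *$\varepsilon(\rho+\beta)B_Y\subset T(\varepsilon B_X\cap(D-\bar x))$ for all $T\in\mathcal T$;*

(iii) *for each $y^*\in Y^*$, the norm closure of $\{T^*y^*:T\in\mathcal T\}$ is weak\* closed.*

*Suppose also that $X$ is separable, or $Y$ has type $p>1$, or $Y$ is Asplund, or every set $\mathcal Th=\{Th:T\in\mathcal T\}$ is relatively compact. Then $\operatorname{sur}F(\bar x)\ge\rho$.*

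*Proof.* Let $\tau=\sup_{T\in\mathcal T}\|T\|$ and $\mathcal H(h)=\mathcal Th$. Then (3.1) holds near $\bar x$, and $F$ is Lipschitz there.

Fix $y^*\in S_{Y^*}$. Let $C$ be the weak\* compact convex set described in (iii), and let $K=\varepsilon B_X\cap(D-\bar x)$. By the minimax theorem [10] and (ii),
$$\sup_{h\in K}\min_{x^*\in C}\langle x^*,h\rangle=\min_{x^*\in C}\sup_{h\in K}\langle x^*,h\rangle\ge\varepsilon(\rho+\beta).$$
Given $\delta>0$, take $h\in K$ attaining the supremum to within $\delta$. For $x\in D\cap B(\bar x,\delta)$, the vector $h'=h+\bar x-x$ lies in $D-x$ and satisfies
$$\|h'\|\le\varepsilon+\delta,\qquad\langle y^*,Th'\rangle\ge\varepsilon(\rho+\beta)-(1+\tau)\delta\quad(T\in\mathcal T).$$
Thus for any $\rho'\in(0,\rho)$, condition (3.2) holds with $\rho'$ on a neighborhood of $\bar x$ independent of $y^*$. Apply Theorem 3.1. □

Condition (iii) is automatic if $\mathcal T$ is relatively norm compact. It is also automatic if $X$ is reflexive, in which case $Y$ is reflexive by (ii). So the corollary contains Theorems 3.8 and 3.9 of [4], whose predecessors include [9] and [18].

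Condition (iii) also holds if $\mathcal T$ is compact in the weak operator topology. It cannot be dropped: take $F(x)=\sup_nx_n\ge0$ on $c_0$ and $\bar x=0$, with $\mathcal T$ the convex hull of the coordinate functionals and $\beta=\rho=1/2$.

The next consequence concerns Browder's strongly $\phi$-accretive mappings.

**Corollary 3.5.** *Let $\phi:X\to Y^*$ have dense range and satisfy $\|\phi(h)\|\le\|h\|$ and $\phi(th)=t\phi(h)$ for $t\ge0$. Let $F:X\to Y$ be locally Lipschitz, and suppose that for some $c>0$,*
$$\langle\phi(x'-x),F(x')-F(x)\rangle\ge c\|x'-x\|^2\qquad(x,x'\in X).$$
*If $X$ is separable, or $Y$ has type $p>1$, or $Y$ is Asplund, then $F$ is a bijection onto $Y$.*

*Proof.* Let $\ell$ be a Lipschitz constant of $F$ near a given point. There (3.1) holds with $\beta=0$ and
$$\mathcal H(h)=\{w:\ \|w\|\le\ell\|h\|,\ \langle\phi(h),w\rangle\ge c\|h\|^2\}.$$
If $y^*\in S_{Y^*}$ and $\|\phi(h)-y^*\|<\delta<1$, then $\|h\|>1-\delta$. Hence $\langle y^*,w\rangle\ge c(1-\delta)-\ell\delta$ for $w\in\mathcal H(h/\|h\|)$, and (3.2) holds with $\rho=c$.

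By Theorem 3.1, $F(X)$ is open. The inequality $\|F(x')-F(x)\|\ge c\|x'-x\|$ shows that $F$ is injective and that $F(X)$ is closed. □

The surjectivity theorems for this class that we know of, starting with [2], impose conditions on the norm or the duality mapping of $Y$. Renorming was used in this context in [6].

### 3.3. Sharpness of the assumptions

For $k\in\mathbb Z\setminus\{0\}$ let $I_k=(\operatorname{sign}k)[2^{-|k|},2^{1-|k|}]$. Let $\theta_k(s)$ be the length of the part of $I_k$ lying between $0$ and $s$. Then $(\operatorname{sign}k)\theta_k$ is nondecreasing, and
$$\sum_k\theta_k(s)=\min\{|s|,1\},\qquad\sum_k|\theta_k(s)-\theta_k(s')|\le|s-s'|.\tag{3.6}$$

**Theorem 3.6.** *Let $1\le p<\infty$, and let $Y$ contain an isomorphic copy of $\ell_p$. Then there are a set $\Gamma$ and a mapping $F:X=\ell_1(\Gamma)\to Y$ such that*

(i) *$F$ is the sum of a bounded linear operator and a $(1/p)$-Hölder mapping;*

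(ii) *(H) holds with $D=X$, $\bar x=0$, $\beta=0$ and $\rho=1$, and $\mathcal H$ has bounded values if $p=1$;*

(iii) *$F(0)=0$ is not an interior point of $F(B_X)$. In particular, $\operatorname{sur}F(0)=0$.*

*Proof.* Put $n_k=2^{|k|+1}$. Index the unit vectors of $\ell_p$ as $f_{k,i}$, where $k\in\mathbb Z\setminus\{0\}$ and $1\le i\le n_k$. Let $P$ be the norm one projection that replaces the coordinates in each block $k$ by their mean. Let $J:\ell_p\to Y$ be a bounded operator with $\|Jb\|\ge\|b\|$.

Let $\Gamma=S_Y\times\prod_k\{1,\dots,n_k\}$, with elements written as $\gamma=(v_\gamma,(\gamma(k))_k)$. Let $Q:X\to Y$ be the norm one operator with $Qe_\gamma=v_\gamma$. Define
$$a_{k,i}(x)=\sum_{\gamma:\ \gamma(k)=i}\theta_k(x_\gamma),\qquad g(x)=\sum_{k,i}(\operatorname{sign}k)\,a_{k,i}(x)^{1/p}f_{k,i},$$
$$G=10\,J(I-P)g,\qquad F=Q+G.$$
By (3.6) and the inequality $|a^{1/p}-b^{1/p}|^p\le|a-b|$ for $a,b\ge0$, we have $\|g(x)-g(x')\|^p\le\|x-x'\|$. This proves (i). Also $\|g(x)\|^p=\|x\|$ for $x\in B_X$.

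To prove (ii), let
$$\mathcal H(h)=\{t^{-1}(F(x+th)-F(x)):\ x\in X,\ t>0\}.$$
Then (3.1) holds with $\beta=0$, and the values are bounded when $p=1$.

Fix $y^*\in S_{Y^*}$ and $v\in S_Y$. The vectors $u_{k,i}=J(I-P)f_{k,i}$ satisfy $\sum_iu_{k,i}=0$. So there is a $\gamma$ with $v_\gamma=v$ and $\langle y^*,u_{k,\gamma(k)}\rangle\ge0$ for all $k$. By the monotonicity of $(\operatorname{sign}k)\theta_k$, for any $x\in X$ and $t>0$,
$$F(x+te_\gamma)-F(x)=tv+\sum_kc_ku_{k,\gamma(k)}\quad\text{with all }c_k\ge0.$$
Hence $\langle y^*,w\rangle\ge\langle y^*,v\rangle$ for $w\in\mathcal H(e_\gamma)$. Taking the supremum over $v$ gives (3.2).

To prove (iii), let $x\in B_X$ and $b=g(x)$. Fewer than $2^{|k|}$ indices $\gamma$ have $\theta_k(x_\gamma)\ne0$. So $b$ vanishes on at least half of each block, and on those coordinates $b-Pb=-Pb$. As $Pb$ is constant on blocks, $\|Pb\|\le2\|b-Pb\|$, and hence $\|b\|\le3\|b-Pb\|$. It follows that
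$$\|G(x)\|\ge\tfrac{10}3\|x\|^{1/p}\ge\tfrac{10}3\|x\|.\tag{3.7}$$

The values of $G$ lie in the proper closed subspace $E=J(\ker P)$. Choose $y_0\in S_Y$ with $\operatorname{dist}(y_0,E)\ge1/2$. If $F(x)=sy_0$ with $x\in B_X$, then $|s|/2\le\|Qx\|\le\|x\|$, so
$$\|G(x)\|\le|s|+\|x\|\le3\|x\|.$$
By (3.7), $x=0$. Thus $F(B_X)$ meets the line $\mathbb Ry_0$ only at the origin. □

For $1<p\le2$ the space $\ell_p$ has type $p$. So $o(s^{1/p})$ cannot be replaced by $O(s^{1/p})$ in Theorem 3.1(b). Likewise, boundedness of the values cannot be omitted from (d), even for $Y=\ell_2$. For lattices we obtain a characterization.

**Corollary 3.7.** *For a Banach lattice $Y$ the following are equivalent:*

(i) *for every $X$, hypothesis (H) with a bounded-valued $\mathcal H$ implies $\operatorname{sur}F(\bar x)\ge\rho$;*

(ii) *$Y$ contains no isomorphic copy of $\ell_1$.*

*Proof.* By a theorem of Lotz (see [11]), the dual of a Banach lattice without a copy of $\ell_1$ has the Radon–Nikodým property. Such a lattice is therefore Asplund. Apply Theorem 3.1(d), and Theorem 3.6 with $p=1$. □

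The last example shows that Theorem 3.1(a) fails at the first uncountable density, and that weak compactness does not suffice in (c). It applies equally to Corollary 3.4.

**Theorem 3.8.** *Let $\Gamma$ have cardinality $\aleph_1$ and let $X=\ell_1(\Gamma)$. There are a Banach space $Y$ of density $\aleph_1$, a Lipschitz mapping $F:X\to Y$, and a convex set $\mathcal T\subset\mathcal L(X,Y)$, compact in the weak operator topology, such that*

(i) *(H) holds with $\mathcal H(h)=\mathcal Th$, $D=X$, $\bar x=0$, $\beta=0$ and $\rho=1$;*

(ii) *$T(B_X)$ contains the open unit ball of $Y$ for every $T\in\mathcal T$;*

(iii) *$F(0)=0$ is not an interior point of $F(B_X)$.*

*Proof.* Call a finite set $S\subset\Gamma\times\{1,2,\dots\}$ *admissible* if its elements have distinct first coordinates and $\sum_{(\gamma,k)\in S}2^{-k}\le1$. Let $Y_0$ be the completion of the space of finitely supported families $(b_{\gamma,k})$ under the norm
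$$\|b\|=\sup_{S\text{ admissible}}\ \sum_{(\gamma,k)\in S}|b_{\gamma,k}|.$$
Denote its unit vectors by $f_{\gamma,k}$, and let $Y=\mathbb R\oplus_1Y_0$.

For fixed $\gamma$, the sequence $(f_{\gamma,k})_k$ is isometrically equivalent to the basis of $c_0$, hence weakly null. By Krein's theorem, its closed absolutely convex hull $K_\gamma$ is weakly compact.

For fixed $k$ we have $\|\sum_\gamma b_\gamma f_{\gamma,k}\|\le2^k\max|b_\gamma|$. So $\sum_\gamma|\langle y^*,f_{\gamma,k}\rangle|<\infty$ for every $y^*\in Y^*$. Consequently,
$$\text{each }y^*\in Y^*\text{ vanishes on }K_\gamma\text{ for all but countably many }\gamma.\tag{3.8}$$

Let $(v_\gamma)_{\gamma\in\Gamma}$ list a dense subset of $S_Y$, each element being repeated uncountably often. Define
$$\mathcal T=\{T\in\mathcal L(X,Y):\ Te_\gamma\in v_\gamma+5K_\gamma\text{ for all }\gamma\}.$$
This set is bounded and convex. In the weak operator topology it is homeomorphic to the product of the weakly compact sets $K_\gamma$, so it is compact.

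By (3.8), for $y^*\in S_{Y^*}$ and $\delta>0$ there is a $\gamma$ with $\langle y^*,Te_\gamma\rangle>1-\delta$ for all $T\in\mathcal T$. This gives (3.2). It also gives $\|T^*y^*\|\ge\|y^*\|$ for all $y^*$, which implies (ii).

Put $Qx=\sum x_\gamma v_\gamma$ and
$$g(x)=\sum_\gamma\sum_{k\ge1}\theta_k(|x_\gamma|)f_{\gamma,k},\qquad F=Q+5g.$$
By (3.6), the difference quotients of $s\mapsto\sum_{k\ge1}\theta_k(|s|)f_{\gamma,k}$ lie in $K_\gamma$. Hence $F(x')-F(x)\in\mathcal T(x'-x)$. So $F$ is Lipschitz and (i) holds.

Let $x\in B_X$. For $x_\gamma\ne0$ choose $k=k(\gamma)\ge1$ with $2^{1-k}\le|x_\gamma|<2^{2-k}$. Then
$$|x_\gamma|/4<\theta_k(|x_\gamma|)=2^{-k}\le|x_\gamma|/2.$$
Every finite set of the pairs $(\gamma,k(\gamma))$ is therefore admissible, and $\|g(x)\|\ge\|x\|/4$. If $F(x)=(s,0)$, then
$$|s|+\tfrac54\|x\|\le|s|+5\|g(x)\|=\|Qx\|\le\|x\|,$$
so $s=0$. This proves (iii). □

Both constructions use curves that turn in a new direction at each dyadic scale, as does [4, Example 3.3]. The additional point here is that uncountably many such curves can be summed without cancellation. The norm of $Y_0$ is of the kind associated with adequate families of sets; see [1].

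## 4. Concluding remarks and comparison of the results

**Separable reduction.** Take $p=1$ and $Y=\ell_1$ in Theorem 3.6, and let $L\subset X$ be any closed separable subspace. If (3.2) held with some $\rho>0$ for the restriction of $\mathcal H$ to $L$, then $F|_L:L\to Y$ would be open at zero by Theorem 3.1(a). This contradicts Theorem 3.6(iii).

Every cofinal family of pairs of separable subspaces contains a pair of the form $(L,Y)$. Hence the reduction asked about in [4, Section 4] does not exist in general. For relatively compact values, Theorem 3.1(c) nevertheless gives the estimate in all Banach spaces.

**Estimates with a loss.** The following example separates Theorem 3.1(a) from estimates involving measures of noncompactness.

**Example 4.1.** Let $Y=\ell_1$, let $\Delta\subset Y$ be the set of probability vectors, and let $M\ge1$. On $X=\ell_1(\{\pm1\}\times\mathbb N\times\mathbb N)$ consider the set $\mathcal T$ of all operators with
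$$Te_{(\sigma,n,j)}\in\sigma e_n+M(\Delta-e_j).$$
Given $y^*\in S_{\ell_\infty}$, choose $\sigma y_n^*$ close to $1$ and $y_j^*$ close to $\inf_ky_k^*$. This shows that $\mathcal H(h)=\mathcal Th$ satisfies (3.2) with $\beta+\rho=1$. The functional $(1,1,\dots)$ shows that no larger value is possible.

By Theorem 3.1(a), any continuous $F:X\to Y$ satisfying (3.1) with this $\mathcal H$ and $\beta<1$ has $\operatorname{sur}F(\bar x)\ge1-\beta$, whatever $M$ is. On the other hand, each $\mathcal H(e_{(\sigma,n,j)})$ contains a $2M$-separated sequence. The measures of noncompactness in [4, Theorems 3.6 and 3.13] are thus at least $M$, and for this approximation both bounds are zero.

**Pseudo-Jacobians.** The open mapping theorem of [15], used also in [12], assumes a chain rule condition for the functions $\|y-F(\cdot)\|$. Theorem 3.1 has no such assumption. However, (3.2) requires a single direction to work throughout a neighborhood, so we do not claim that Theorem 3.1 contains that result.

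**Set-valued mappings.** The direct set-valued analogue of Theorem 3.1(a) is false. Let $X=\mathbb R^2$, $Y=\ell_1$ and $\Psi(x)=\{y:\|y\|\ge1\}$ for all $x$. Take any surjection $h\mapsto y_h^*$ from $S_X$ onto $S_{Y^*}$. Set
$$\mathcal H(h)=\{w\in5B_Y:\langle y_h^*,w\rangle=1\}\qquad(h\in S_X),$$
and extend $\mathcal H$ homogeneously, with $\mathcal H(0)=\{0\}$. Then (3.2) holds with $\beta=0$ and $\rho=1$.

Given $h\in S_X$, choose $v\in2B_Y$ with $\langle y_h^*,v\rangle=1$, and $z_n\in\ker y_h^*$ of norm $3$ supported in $\{n,n+1\}$. For $\|y\|\ge1$ and $t>0$,
$$\|y+t(v+z_n)\|\to\|y+tv\|+3t>1.$$
Hence $\Psi(x)\subset\Psi(x')-\mathcal H(x'-x)$ for all $x,x'$. Yet $\Psi$ is not open at $(0,e_1)$.

**An open case.** For Lipschitz $F$ and unrestricted $X$, the estimate holds if $Y$ is Asplund or has type $p>1$, and it can fail whenever $Y$ contains $\ell_1$. We do not know whether it holds for every $Y$ that contains no copy of $\ell_1$.

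## References

[1] S. Argyros and S. Mercourakis, *On weakly Lindelöf Banach spaces.* Rocky Mountain J. Math. **23** (1993), 395–446.

[2] F. E. Browder, *Normal solvability and $\phi$-accretive mappings of Banach spaces.* Bull. Amer. Math. Soc. **78** (1972), 186–192.

[3] R. Cibulka and M. Fabian, *On primal regularity estimates for set-valued mappings.* J. Math. Anal. Appl. **438** (2016), 444–464.

[4] R. Cibulka, M. Fabian and A. D. Ioffe, *On primal regularity estimates for single-valued mappings.* J. Fixed Point Theory Appl. **17** (2015), 187–208.

[5] R. Deville, G. Godefroy and V. Zizler, *Smoothness and Renormings in Banach Spaces.* Longman, Harlow, 1993.

[6] D. Downing and W. O. Ray, *Renorming and the theory of phi-accretive set-valued mappings.* Pacific J. Math. **106** (1983), 73–85.

[7] I. Ekeland, *On the variational principle.* J. Math. Anal. Appl. **47** (1974), 324–353.

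[8] M. Fabian, *Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss.* Acta Univ. Carolin. Math. Phys. **30** (1989), 51–56.

[9] M. Fabian and D. Preiss, *A generalization of the interior mapping theorem of Clarke and Pourciau.* Comment. Math. Univ. Carolin. **28** (1987), 311–324.

[10] K. Fan, *Minimax theorems.* Proc. Nat. Acad. Sci. U.S.A. **39** (1953), 42–47.

[11] N. Ghoussoub and E. Saab, *On the weak Radon–Nikodým property.* Proc. Amer. Math. Soc. **81** (1981), 81–84.

[12] O. Gutú and J. A. Jaramillo, *Surjection and inversion for locally Lipschitz maps between Banach spaces.* arXiv:1812.00951.

[13] A. D. Ioffe, *Nonsmooth analysis: Differential calculus of nondifferentiable mappings.* Trans. Amer. Math. Soc. **266** (1981), 1–56.

[14] P. Ivanisvili, R. van Handel and A. Volberg, *Rademacher type and Enflo type coincide.* Ann. of Math. (2) **192** (2020), 665–678.

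[15] J. A. Jaramillo, S. Lajara and Ó. Madiedo, *Inversion of nonsmooth maps between Banach spaces.* arXiv:1712.00565.

[16] A. Jourani and L. Thibault, *Metric regularity for strongly compactly Lipschitzian mappings.* Nonlinear Anal. **24** (1995), 229–240.

[17] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation I.* Springer, Berlin, 2006.

[18] Z. Páles, *Inverse and implicit function theorems for nonsmooth maps in Banach spaces.* J. Math. Anal. Appl. **209** (1997), 202–220.

[19] G. Pisier, *Remarques sur un résultat non publié de B. Maurey.* Séminaire d'Analyse Fonctionnelle 1980–1981, Exp. 5, École Polytechnique, Palaiseau, 1981.
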